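# Rank thresholds for principal support matrix and tensor machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal support matrix and tensor machines estimate a central subspace from hyperplanes whose normal has rank one. For Gaussian predictors, we determine how much can be gained by changing the loss and raising the rank to $k$. Among regressions of structural dimension at most $r=(r_1,\dots,r_K)$, the population objective determines the central subspace if and only if $k$ is at least the smallest typical rank of real $r_1\times\dots\times r_K$ tensors. Below this threshold we construct an additive-noise regression with a bounded real-analytic link whose response is exactly independent of every projection of rank at most $k$. In particular, a nonconstant entire function of a $2\times2$ Gaussian matrix $X$ can be independent of $u^TXv$ for all $u,v$. We also find the minimax error for Lipschitz binary regressions when rank-$k$ loss values are available to accuracy $\tau$. When at least two $r_j$ exceed one, it is constant below the smallest typical rank, of order $(\log 1/\tau)^{-1/2}$ from there until the largest typical rank, and of order $\tau^{2/(r_1\cdots r_K+1)}$ from the largest typical rank on.

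## 1 Introduction

Brain signals and connectivity networks are recorded as matrices, and an analysis is easier to interpret when it keeps rows and columns apart. For a predictor $X\in\mathbb R^{d_1\times d_2}$ and a response $Y$, matrix sufficient dimension reduction looks for $U_1\in\mathbb R^{d_1\times r_1}$ and $U_2\in\mathbb R^{d_2\times r_2}$ with
$$Y\perp\!\!\!\perp X\mid U_1^TXU_2. \tag{1}$$
The smallest pair of column spaces satisfying (1) is the central subspace, and the pair of their dimensions is the structural dimension (Li, Kim and Altman, 2010).

Lee (2023) introduced the principal support matrix machine (PSMM) for this problem. It slices the response and separates the slices by hyperplanes $u^TXv=t$. Under a bilinearity condition, the population solutions lie in the central subspace. The same holds for the tensor version of the machine.

That result leaves open whether the whole central subspace can be found. For vector predictors, any failure can be attributed to how the projections are used, because the joint laws of $(Y,b^TX)$ determine the regression. One might therefore hope to make the PSMM exhaustive with another loss, more slices, or a better way of aggregating solutions. To cover these changes together, we ask what the entire objective function contains.

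Throughout, $X$ has independent standard normal entries. The nonsingular matrix and tensor normal models used by Lee (2023) reduce to this case by centering and invertible mode-wise transformations, which preserve rank.

**Definition 1 (Rank-$k$ objective).** Fix $\lambda>0$ and $k\ge1$. Let $\tilde Y_y=\mathbb 1\{Y>y\}-\mathbb 1\{Y\le y\}$. The rank-$k$ objective of a regression is the collection of numbers
$$L_y(B,t)=\operatorname{Var}\langle B,X\rangle+\lambda\,\mathbb E\{1-\tilde Y_y(\langle B,X\rangle-t)\}_+,\qquad y,t\in\mathbb R,\quad \operatorname{rank}B\le k.$$

The PSMM minimizes the rank-one objective for finitely many $y$. We find the ranks at which the objective determines the central subspace, and the ranks at which low-rank projections determine it stably.

### 1.1 Related works and our contribution

**Principal machines and dimension folding.** Li, Artemiou and Li (2011) proved unbiasedness for vector predictors, and Lee (2023) proved it for rank-one normals. We show that no choice of loss turns the latter result into a general exhaustiveness theorem, even for analytic links with additive noise. Our example can also be made invisible to inverse moments up to any prescribed order. It then defeats folded sliced inverse regression and folded directional regression (Li, Kim and Altman, 2010; Ding and Cook, 2015). Methods that use other nonlinear features of the whole predictor, such as that of Lin, Li and Xue (2025), are outside the scope of our bounds.

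**Cramér–Wold theorems.** Under a moment condition, projections along a set of directions determine a distribution unless the set lies in a projective hypersurface (Bélisle, Massé and Ransford, 1997; Cuesta-Albertos, Fraiman and Ransford, 2007). Lin and Pinkus (1993) give the dual statement for ridge functions. The sufficiency half of our threshold adapts this principle to an unknown subspace.

The standard counterexamples perturb a density, as in Hamedani and Tata (1975). In regression terms they give a randomized label. For finitely many directions, Gutmann, Kemperman, Reeds and Shepp (1991) replace a function with values in $[0,1]$ by an indicator with the same projections. For a $2\times2$ matrix, a reflection shows that $\operatorname{sign}\det X$ is independent of each $u^TXv$. These responses are random or discontinuous.

Our main construction, Theorem 3, gives an *entire* function of the predictor. It works for every projective hypersurface and every smooth positive density. We know of no earlier result of this kind. Three classical ideas enter the proof: correcting an error by faster oscillation (Nash, 1954), pushing errors to infinity as in the Mittag-Leffler theorem, and analytic approximation by Gaussian convolution (Whitney, 1934).

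**Limited-angle tomography.** Inversion from all directions is mildly ill-posed, whereas inversion from a proper open cone is severely ill-posed (Davison, 1983; Natterer, 1986). The preprint *Sharp stability for restricted Cramér–Wold projections* (2026) studies stability and minimax estimation of a compactly supported law from restricted projections. Theorem 5 uses the classical tools behind this contrast. It shows that the typical ranks of real tensors mark the two transitions, and gives matching bounds for an unknown central subspace with constants free of the ambient dimension.

### 1.2 Notation and organization

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The $C^a$ norm of a function is the largest supremum of its derivatives of order at most $a$. A function on $\mathbb R^N$ is called entire if it extends holomorphically to $\mathbb C^N$.

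The matrices $U_j$ have orthonormal columns. We put $S=\operatorname{span}(U_1)\otimes\operatorname{span}(U_2)$ and $N=r_1r_2$, and identify $S$ with $\mathbb R^N$. The projection $\Pi_SX$ then becomes $Z=U_1^TXU_2$. The remainder $X^\perp=X-\Pi_SX$ is independent of $Z$. For a function $g$ of $X$, let
$$g_S(Z)=\mathbb E[g(X)\mid Z],\qquad \Delta_k(g)=\sup_{\|B\|=1,\ \operatorname{rank}B\le k}\big\|\mathbb E[g(X)\mid\langle B,X\rangle]\big\|_2 .$$
Let $\mathcal R_k\subset\mathbb R^N$ be the cone of elements of $S$ of rank at most $k$. Projection onto $S$ does not increase rank, so every $B$ of rank at most $k$ satisfies
$$\langle B,X\rangle=\langle b,Z\rangle+\langle B,X^\perp\rangle\quad\text{for some } b\in\mathcal R_k. \tag{2}$$

Section 2 establishes the threshold for matrices, and Section 3 constructs the analytic link. Section 4 treats tensors and finite accuracy. Section 5 gives examples, and Section 6 concludes.

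## 2 Rank-constrained machines at the population level

We first identify the information in the objective. Write $\eta_y(X)=\mathbb E[\tilde Y_y\mid X]$.

**Lemma 1.** *Two regressions have the same rank-$k$ objective if and only if $\Delta_k(\eta_y-\eta_y')=0$ for all $y$. Equivalently, they give the same law to $(Y,\langle B,X\rangle)$ whenever $\operatorname{rank}B\le k$.*

*Proof.* For $\tilde y=\pm1$ we have $\{1-\tilde ys\}_+=\ell_0(s)+\tilde y\ell_1(s)$, where
$$\ell_1(s)=\tfrac12(\{1-s\}_+-\{1+s\}_+).$$
The variance and the $\ell_0$ term do not involve $Y$. For a unit $B$, let $w(s)$ be $\mathbb E[\eta_y-\eta'_y\mid\langle B,X\rangle=s]$ times the standard normal density. The two objectives differ by $\lambda\int\ell_1(s-t)w(s)\,ds$.

If this vanishes for all $t$, two distributional derivatives give $w(t+1)=w(t-1)$ almost everywhere. An integrable periodic function is zero, so $w=0$. Vanishing of $w$ for all $y$ is equality of the joint laws, which in turn gives equality of the objectives. ∎

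Hence the expectation of any other loss $\ell(Y,\langle B,X\rangle)$ is already determined by the hinge objective.

For a function $g$ of $Z\sim N(0,I_N)$, let $g^{[m]}$ be its Hermite component of degree $m$.

**Lemma 2.** *Let $\mathcal R\subset\mathbb R^N$ be a cone with nonempty interior. There is $C_0\ge2$ such that, for all square-integrable $g$ and all $m\ge0$,*
$$\|g^{[m]}\|_2\le C_0^m\sup_{b\in\mathcal R,\ \|b\|=1}\big\|\mathbb E[g(Z)\mid\langle b,Z\rangle]\big\|_2 .$$

*Proof.* Call the supremum $\Delta$, and expand $g=\sum_\alpha c_\alpha H_\alpha$ in orthonormal Hermite polynomials. For a unit vector $b$, the addition formula gives
$$\mathbb E[g(Z)H_m(\langle b,Z\rangle)]=p_m(b):=\sum_{|\alpha|=m}\sqrt{m!/\alpha!}\;c_\alpha b^\alpha .$$
By homogeneity, $|p_m|\le\Delta$ on a fixed cube contained in $\mathcal R$ and in the unit ball.

Bernstein's inequality says that a univariate polynomial of degree at most $m$, bounded by one on a fixed interval, is bounded by $C^m$ on the complex unit disc. Applying it in each variable gives $|p_m|\le C^{Nm}\Delta$ on the unit polydisc. Parseval's identity on the torus, together with $m!/\alpha!\ge1$, finishes the proof. ∎

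**Theorem 1.** *Let $k\ge\min(r_1,r_2)$. If two regressions of structural dimension at most $(r_1,r_2)$ have the same rank-$k$ objective, then they have the same conditional law of $Y$ given $X$. In particular, their central subspaces agree.*

*Proof.* Let $S$ and $S'$ satisfy (1) for the two regressions, with dimensions $(r_1,r_2)$. Fix $y$ and put $\eta=\eta_y$, $\eta'=\eta_y'$ and $g=\eta-\eta'$. Since $\eta$ depends only on $\Pi_SX$ and $\eta'$ only on $\Pi_{S'}X$,
$$\|g\|_2^2=\mathbb E[g_S\,\eta]-\mathbb E[g_{S'}\,\eta']. \tag{3}$$
By Lemma 1, $\mathbb E[g_S\mid\langle b,Z\rangle]=0$ for all $b\in\mathcal R_k$. This cone has nonempty interior, so Lemma 2 gives $g_S=0$. Likewise $g_{S'}=0$. Therefore $g=0$ for every $y$. ∎

The next theorem shows that no smaller rank suffices.

**Theorem 2.** *Let $1\le k<\min(r_1,r_2)$ and let $J\ge0$ be an integer. There is an entire function $f:\mathbb R^{r_1\times r_2}\to[-1,1]$ with $\operatorname{Var}f(Z)=1/2$ and the following property. For all $U_1,U_2$ and independent noise $\epsilon\sim N(0,\sigma^2)$, $\sigma\ge0$, the regression*
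$$Y=f(U_1^TXU_2)+\epsilon$$
*satisfies:*

1. *its central subspace is exactly $\operatorname{span}(U_1)\times\operatorname{span}(U_2)$;*
2. *$Y$ is independent of $\langle B,X\rangle$ for every $B$ of rank at most $k$;*
3. *$\mathbb E[w(X)\mid Y]=\mathbb E\,w(X)$ for every polynomial $w$ of degree at most $J$.*

*Proof.* A minor of order $k+1$ is a nonzero homogeneous polynomial vanishing on $\mathcal R_k$. Let $P$ be its $(J+1)$-th power. Take the function $\Theta$ of Theorem 3 below and set $f=\cos\Theta$.

The angle $\vartheta=\Theta(Z)\bmod2\pi$ is uniform, so $\operatorname{Var}f(Z)=1/2$. It is independent of $\langle b,Z\rangle$ for each $b\in\mathcal R_k$. It is then independent of $(\langle b,Z\rangle,X^\perp,\epsilon)$, and (2) gives the second claim.

The operator $P(\partial)$ annihilates every polynomial $w(Z)$ of degree at most $J$. By (4), all nonzero Fourier coefficients of $\mathbb E[w(Z)\mid\vartheta]$ vanish. Integrating out $X^\perp$ gives the third claim.

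For the first claim, suppose $Y\perp\!\!\!\perp X\mid\Pi_{S'}X$. Then $\mathbb E[Y\mid X]=f(Z)$ is invariant under translations orthogonal to $S'$. Thus $\sin\Theta\cdot\partial_v\Theta\equiv0$ for each $v\in\Pi_S(S'^\perp)$. By analyticity $\partial_v\Theta\equiv0$, and the nonsingular Hessian of $\Theta$ at the origin forces $v=0$. Hence $S\subset S'$. ∎

This regression has the same rank-$k$ objective as one whose response is independent of $X$. Its objective also does not depend on $(U_1,U_2)$, so knowing the structural dimension does not help. The link cannot be made unbounded or polynomial, as the following result shows.

**Proposition 1.** *Let $Y=f(X)+\epsilon$ with independent normal noise.*

1. *If $f$ is continuous and $Y$ is independent of each entry of $X$, then $f$ is bounded.*
2. *Among these models with polynomial $f$, the rank-one objective determines the central subspace.*

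*Proof.* For the first part, the characteristic function of $\epsilon$ has no zeros, so $f(X)$ is independent of each entry. Hence $\mathbb E[\|X\|^2\mid f(X)]=d_1d_2$. Let $c$ be the maximum of $|f|$ on $\{\|x\|^2\le d_1d_2\}$. On the event $|f(X)|>c$ we have $\|X\|^2>d_1d_2$, so this event is null. Continuity gives $|f|\le c$.

For the second part, fix a unit $B$ and write $X=sB+X'$ with $s=\langle B,X\rangle$. If $f(sB+X')$ has degree $m\ge1$ in $s$, then $\mathbb E[Y^2\mid s]$ has degree $2m$. So $Y$ is independent of $s$ exactly when $\partial_Bf\equiv0$. By Lemma 1, the objective tells us for which $B=uv^T$ this happens. A vector $u$ is orthogonal to the central row subspace exactly when it happens for all $v$. Columns are treated in the same way. ∎

## 3 Construction procedure for the analytic link

This section proves the following general theorem.

**Theorem 3.** *Let $Z$ have a smooth, strictly positive density $\gamma$ on $\mathbb R^N$. Let $P$ be a nonzero real homogeneous polynomial of degree $p\ge1$. There is an entire function $\Theta:\mathbb R^N\to\mathbb R$, with nonsingular Hessian at the origin, such that*
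$$\mathbb E\big[e^{im\Theta(Z)}w(Z)\big]=0 \tag{4}$$
*for every integer $m\ne0$ and every smooth $w$ with $P(\partial)w=0$ and $\mathbb E|w(Z)|<\infty$. In particular, $\Theta(Z)\bmod2\pi$ is uniform, and it is independent of $\langle b,Z\rangle$ whenever $P(b)=0$.*

The last sentence follows from (4) with $w(z)=e^{it\langle b,z\rangle}$.

We build $\Theta$ on growing cubes. The error in (4) from one cube is moved to a shell outside it. We cancel it there by making $\Theta$ oscillate rapidly, with a slightly nonuniform local distribution. The new error is small and is moved further out.

We first fix coordinates. Choose a basis $\xi_1,\dots,\xi_N$ inside a ball on which $P\ne0$, and use $\langle\xi_i,z\rangle$ as coordinates. This preserves the hypotheses and the conclusion. We may thus assume
$$P(\xi)\ne0\quad\text{for all nonzero }\xi\in[0,\infty)^N. \tag{5}$$

Let $Q_R=[-R,R]^N$ and $O_R=\{z:\max_i|z_i|\ge R\}$. Fix a smooth nonincreasing function $\beta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For integers $R\ge1$, put $\chi_R(z)=\prod_i\beta(|z_i|-R)$. This cutoff is $1$ on $Q_R$ and $0$ on $O_{R+1}$.

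### 3.1 Moving the error outward

By the Malgrange–Ehrenpreis theorem, there is a distribution $E$ of finite order with $P(\partial)E$ equal to the Dirac mass at zero (Hörmander, 1983, Theorem 7.3.10). Taking its real part, we may assume that $E$ is real. For smooth $g$ supported in $Q_R$, define
$$T_Rg=g-P(\partial)\big(\chi_R\cdot(E*g)\big).$$
This linear operator has three properties.

- **(T1)** $T_Rg$ is supported in the shell $Q_{R+1}\cap O_R$. Moreover, $g-T_Rg=P(\partial)v$ for a smooth $v$ supported in $Q_{R+1}$.
- **(T2)** $T_RP(\partial)v=0$ for smooth $v$ supported in $Q_R$, because $E*P(\partial)v=v$. Consequently $T_{R'}T_Rg=T_{R'}g$ for $R'\ge R+1$.
- **(T3)** There is an integer $s$, independent of $R$, with $\|T_Rg\|_{C^a}\le C_{R,a}\|g\|_{C^{a+s}}$ for all $a$.

The operator is small on a function that oscillates in directions where $P$ does not vanish.

**Lemma 3.** *For integers $a,L\ge0$ there is an integer $M=M(a,L)$ with the following property. Let $u$ be smooth, supported in $Q_R$, and such that $\|u\|_{C^M}\le A$. Let $\phi$ be real and smooth, and put $\Lambda=\|\nabla\phi\|$. Suppose that on the support of $u$,*
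$$\Lambda\ge\Lambda_0\ge A^{-1},\qquad |P(\nabla\phi)|\ge A^{-1}\Lambda^p,\qquad \|\partial^\alpha\nabla\phi\|\le A\Lambda^{1+|\alpha|/2}\quad(|\alpha|\le M). \tag{6}$$
*Then, for every integer $m\ne0$,*
$$\|T_R(ue^{im\phi})\|_{C^a}\le C\,(|m|\Lambda_0)^{-L},$$
*where $C$ depends on $a,L,R,A$ but not otherwise on $u$, $\phi$ or $m$.*

*Proof.* The phase $m\phi$ satisfies (6) with $|m|\Lambda_0$ in place of $\Lambda_0$, so assume $m=1$.

Say that $v$ has order $\nu$ if $|\partial^\alpha v|\le C\Lambda^{\nu+|\alpha|/2}$ on the support of $u$, for the finitely many $\alpha$ used below. Orders add under multiplication, and a derivative raises the order by $1/2$. The function $u$ has order $0$, the entries of $\nabla\phi$ have order $1$, and $1/P(i\nabla\phi)$ has order $-p$. Write
$$e^{-i\phi}P(\partial)(ve^{i\phi})=P(\partial+i\nabla\phi)v=P(i\nabla\phi)v+\mathcal Dv .$$
In each term of $\mathcal D$, at least one factor $i\partial_j\phi$ has been replaced by a derivative. So $\mathcal D$ raises the order by at most $p-1/2$.

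Set $u_0=u$, $v_j=u_j/P(i\nabla\phi)$ and $u_{j+1}=-\mathcal Dv_j$. These smooth functions are supported in the support of $u$. The function $u_j$ has order $-j/2$, and
$$u_je^{i\phi}=P(\partial)(v_je^{i\phi})+u_{j+1}e^{i\phi}.$$
By (T2), $T_R(ue^{i\phi})=T_R(u_je^{i\phi})$ for every $j$. For $j=2(a+s+L)$, property (T3) bounds its $C^a$ norm by
$$C\sup\Lambda^{a+s-j/2}\le C\Lambda_0^{-L}.$$
We have used at most $M=jp+a+s$ derivatives of $u$ and $\nabla\phi$. ∎

### 3.2 Raising the frequency

From now on $M=M(0,4)$. We need to raise the frequency by an arbitrarily large factor across a shell of width one, without enlarging the constant in (6).

A *profile* is an even, eventually constant function $\mu:\mathbb R\to(0,1]$ such that, for all integers $l\ge0$,
$$\mu(t)=\mu(l)\beta(t-l)+\mu(l+1)\{1-\beta(t-l)\},\qquad l\le t\le l+1.$$
A profile is smooth and is determined by its values at the integers. Its phase is
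$$\Phi_\mu(z)=\sum_{i=1}^N\int_0^{z_i}\mu(t)^{-2}\,dt .$$

**Lemma 4.** *There is a constant $A_0$, and for each $D>0$ a number $\delta(D)>0$, such that the following holds for all $R\ge0$. If a profile satisfies $\mu\le\delta\le\delta(D)$ on $[R,\infty)$ and $\|\phi-\Phi_\mu\|_{C^{M+1}(O_R)}\le D$, then $\phi$ satisfies (6) on $O_R$ with $A=A_0$ and $\Lambda_0=\delta^{-2}/2$.*

*Proof.* Each derivative of $\mu$ is bounded uniformly over all profiles. Hence
$$|(\mu^{-2})^{(a)}|\le C_a\mu^{-2-a}=C_a(\mu^{-2})^{1+a/2},$$
which is the last condition of (6) for $\Phi_\mu$. The vector $\nabla\Phi_\mu$ has positive entries, and its length on $O_R$ is at least $\delta^{-2}$. By (5), $|P(\xi)|\ge c\|\xi\|^p$ on a conic neighborhood of the positive orthant. When $D\delta^2$ is small, passing from $\Phi_\mu$ to $\phi$ changes each of these bounds by at most a fixed factor. ∎

### 3.3 The extension step

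For a sequence $(g_m)_{m\ne0}$ of smooth functions supported in $Q_{R+3}$, put
$$\mathcal N_R(g_m)=\sum_{m\ne0}\big\|\gamma^{-1}T_{R+3}(\gamma g_m)\big\|_{C^0}.$$
By Lemmas 3 and 4, we can fix in advance numbers $\delta_R>0$ with the following property. Whenever $\mu\le\delta_R$ on $[R,\infty)$ and $\|\Phi-\Phi_\mu\|_{C^{M+1}(O_R)}\le1$,
$$P(\nabla\Phi)\ne0\text{ on }O_R,\qquad \mathcal N_{R+4}\big((\chi_{R+2}-\chi_R)e^{im\Phi}\big)<\tfrac14 . \tag{7}$$

Call a real smooth function $\Theta$ *good at $R$* if

- **(a)** $P(\nabla\Theta)\ne0$ on $Q_{R+1}$;
- **(b)** $\mathcal N_R(\chi_Re^{im\Theta})<1/2$;
- **(c)** $\|\Theta-\Phi_\mu\|_{C^{M+1}(O_R)}<1$ for some profile with $\mu\le\delta_R$ on $[R,\infty)$.

**Lemma 5.** *If $\Theta$ is good at $R$, then some $\Theta'$ is good at $R+4$ and agrees with $\Theta$ on $Q_{R+1}$. It can be chosen so that each derivative of $\Theta'-\Theta$ of positive order is bounded.*

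*Proof.* **Step 1: record the error.** Let
$$h_m=\gamma^{-1}T_{R+3}(\gamma\chi_Re^{im\Theta}).$$
These functions are supported in $W=Q_{R+4}\cap O_{R+3}$, and $h_{-m}=\overline{h_m}$. By (a) and Lemma 3, every $C^a$ norm of $h_m$ decays faster than any power of $|m|$. Therefore
$$F(y,z)=y+\sum_{m\ne0}\frac{h_m(z)}{im}e^{-imy}$$
is real and smooth. By (b),
$$\partial_yF=1-\sum_{m\ne0}h_me^{-imy}\in(\tfrac12,\tfrac32).$$
Let $G(\cdot,z)$ be the inverse of $F(\cdot,z)$. The function $G(\theta,z)-\theta$ is smooth, is $2\pi$-periodic in $\theta$, and vanishes for $z\notin W$.

**Step 2: define the new phase.** Take $0<\delta\le\min(\delta_R,\delta_{R+4})$, to be chosen small. Let $\mu'$ be the profile that equals $\mu$ on $[0,R+1]$ and equals $\delta$ on $[R+2,\infty)$. Set
$$\Phi=\Theta+\Phi_{\mu'}-\Phi_\mu,\qquad \Theta'(z)=G(\Phi(z),z).$$
Then $\Theta'=\Theta$ on $Q_{R+1}$ and $\Theta'=\Phi$ outside $W$. The assertion about derivatives follows. Since $\Phi-\Phi_{\mu'}=\Theta-\Phi_\mu$, the function $\Theta'$ satisfies (c) at $R+4$, and $\Phi$ satisfies (7).

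**Step 3: verify (a).** For $y\in[0,2\pi]$, put $\phi_y=\Phi-F(y,\cdot)$. The $C^{M+1}(O_{R+2})$ norm of $\phi_y-\Phi_{\mu'}$ is bounded independently of $y$ and $\delta$. For small $\delta$, Lemma 4 shows that $\phi_y$ satisfies (6) on $O_{R+2}$ with $\Lambda_0=\delta^{-2}/2$.

Differentiating $F(\Theta'(z),z)=\Phi(z)$ shows that $\nabla\Theta'(z)$ is a positive multiple of $\nabla\phi_y(z)$ at $y=\Theta'(z)\bmod2\pi$. Thus $P(\nabla\Theta')\ne0$ on $O_{R+2}$. On $Q_{R+2}$, the same conclusion follows from (a) for $\Theta$ and from (7).

**Step 4: verify (b).** Let $\rho=\chi_{R+4}-\chi_{R+2}$. It is supported in $Q_{R+5}\cap O_{R+2}$ and equals $1$ on $W$. We have
$$\chi_{R+4}e^{im\Theta'}=\chi_Re^{im\Theta}+(\chi_{R+2}-\chi_R)e^{im\Phi}+\rho e^{im\Theta'}.$$
By (T2), the first term may be replaced by $h_m=\rho h_m$ inside $\mathcal N_{R+4}$. By (7),
$$\mathcal N_{R+4}(\chi_{R+4}e^{im\Theta'})\le\tfrac14+\mathcal N_{R+4}\big(\rho\,(e^{im\Theta'}+h_m)\big). \tag{8}$$

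Expand $e^{imG(\theta,z)}=\sum_lc_{ml}(z)e^{il\theta}$. The substitution $\theta=F(y,z)$ gives
$$c_{ml}(z)=\frac1{2\pi}\int_0^{2\pi}e^{imy}e^{-ilF(y,z)}\,\partial_yF(y,z)\,dy .$$
In particular $c_{m0}=-h_m$, so the constant Fourier term cancels the old error.

For $l\ne0$, write $\partial_y^2(e^{-ilF}\partial_yF)=l^2u_l\,e^{-ilF}$. The functions $u_l(y,\cdot)$ are bounded in $C^M$ uniformly in $l$ and $y$, and they do not depend on $\delta$. Two integrations by parts give
$$e^{im\Theta'}+h_m=-\sum_{l\ne0}\frac{l^2}{2\pi m^2}\int_0^{2\pi}e^{imy}\,u_l(y,\cdot)\,e^{il\phi_y}\,dy .$$
This is the Fourier series of a smooth function evaluated at $\theta=\Phi(z)$, so it converges with all derivatives on compact sets. We may multiply by $\gamma\rho$ and apply $T_{R+7}$ term by term. Lemma 3 with $a=0$ and $L=4$ bounds the last term of (8) by
$$C\sum_{m\ne0}\sum_{l\ne0}\frac{l^2}{m^2}\Big(\frac{\delta^2}{|l|}\Big)^4\le C'\delta^8,$$
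with $C'$ independent of $\delta$. Choosing $\delta$ so that $C'\delta^8<1/4$ proves (b). ∎

### 3.4 Passing to an entire function

*Proof of Theorem 3.* Put $R_j=4j+1$ and $c=1/(2N)$. Start from
$$\Theta_0(z)=\delta^{-2}\sum_iz_i+c\sum_i\cos z_i .$$
For small $\delta$, Lemmas 3 and 4 with the constant profile $\delta$ show that $\Theta_0$ is good at $R_0$. It is entire, and $\nabla^2\Theta_0(0)=-cI$.

Suppose $\Theta_j$ is entire and good at $R=R_j$. Take $\Theta'$ from Lemma 5 and put $\psi=\Theta'-\Theta_j$. Let $\psi_\kappa$ be the convolution of $\psi$ with the $N(0,\kappa I)$ density. Since $\psi$ grows at most linearly, $\psi_\kappa$ is entire. Since the derivatives of $\psi$ of positive order are bounded, $\psi_\kappa-\psi\to0$ in every $C^a(\mathbb R^N)$ as $\kappa\to0$.

It follows that $\Theta_j+\psi_\kappa$ is good at $R_{j+1}$ for small $\kappa$. Conditions (a) and (c) are open. In (b), each summand converges, and Lemma 3 bounds it by $Cm^{-2}$ uniformly in small $\kappa$.

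Next, $\psi$ vanishes where $\|x\|\le R+1$. For real $x$ with $\|x\|\ge R+1$ and $\zeta\in\mathbb C^N$ with $\|\zeta\|\le R/2$,
$$\operatorname{Re}\sum_i(\zeta_i-x_i)^2\ge(\|x\|-R/2)^2-R^2/4\ge\|x\|.$$
Hence, uniformly on this complex ball,
$$|\psi_\kappa(\zeta)|\le(2\pi\kappa)^{-N/2}\int_{\|x\|\ge R+1}|\psi(x)|\,e^{-\|x\|/(2\kappa)}\,dx\longrightarrow0 .$$
Choose $\kappa$ so small that $\Theta_{j+1}=\Theta_j+\psi_\kappa$ is good at $R_{j+1}$, that $|\psi_\kappa|\le2^{-j}$ on this ball, and that $\|\nabla^2\psi_\kappa(0)\|\le2^{-j-2}c$.

The functions $\Theta_j$ converge locally uniformly on $\mathbb C^N$ to an entire function $\Theta$. Its Hessian at the origin is within $c/2$ of $-cI$, so it is nonsingular.

Finally, let $w$ be as in the theorem. Since $P$ is homogeneous, integration by parts gives $\int w\,P(\partial)v=0$ for every compactly supported smooth $v$. By (T1) and (b),
$$\Big|\int\chi_{R_j}e^{im\Theta_j}w\,\gamma\Big|=\Big|\int w\,T_{R_j+3}(\gamma\chi_{R_j}e^{im\Theta_j})\Big|\le\frac12\int_{O_{R_j}}|w|\,\gamma .$$
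The right side tends to zero. Dominated convergence on the left gives (4). ∎

## 4 Extension to higher order tensors

Let $X\in\mathbb R^{d_1\times\dots\times d_K}$ have independent standard normal entries. The rank of a tensor is the least number of real rank-one tensors that sum to it. We keep the earlier notation, with
$$r=(r_1,\dots,r_K),\qquad S=\bigotimes_j\operatorname{span}(U_j),\qquad N=\prod_jr_j .$$
Define
$$\underline k(r)=\min\{k:\mathcal R_k\text{ has nonempty interior}\},\qquad \overline k(r)=\min\{k:\mathcal R_k\text{ is dense}\}.$$
These are the smallest and largest typical ranks of real tensors of format $r$. For matrices both equal $\min(r_1,r_2)$. For $K\ge3$ they can differ.

**Theorem 4.** *Among regressions of structural dimension at most $r$, the rank-$k$ objective determines the central subspace if and only if $k\ge\underline k(r)$. If $1\le k<\underline k(r)$, then for every $J$ there is an entire link $f:\mathbb R^N\to[-1,1]$ for which $Y=f(Z)+\epsilon$ has the three properties in Theorem 2, with central subspace $\operatorname{span}(U_1)\times\dots\times\operatorname{span}(U_K)$.*

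*Proof.* Equation (2) holds for tensors. The proof of Theorem 1 used only that $\mathcal R_k$ has nonempty interior. The proof of Theorem 2 used only a nonzero homogeneous polynomial vanishing on $\mathcal R_k$.

The set $\mathcal R_k$ is a polynomial image of a Euclidean space, so it is semialgebraic. If its interior is empty, a nonzero polynomial vanishes on it. Because $\mathcal R_k$ is a cone, every homogeneous component of that polynomial vanishes on it too. ∎

We now allow errors in the objective. Fix one sliced response $\tilde Y\in\{-1,1\}$ and let $\eta(X)=\mathbb E[\tilde Y\mid X]$. Let $\mathcal F(r)$ be the class of 1-Lipschitz functions $\eta$ with values in $[-1,1]$ that depend only on $\Pi_SX$, for some product subspace $S$ of dimensions $r$.

Every loss has the form $\ell_0(s)+\tilde Yq(s)$, and the expectation of its first term is known. This suggests the following model, a statistical query model (Kearns, 1998) with no limit on the number of queries.

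**Definition 2.** A *rank-$k$ machine of accuracy $\tau$* receives the number $\mathbb E[\tilde Yq(\langle B,X\rangle)]$, with an arbitrary error of size at most $\tau$, for every unit $B$ of rank at most $k$ and every $q$ with $\|q(\langle B,X\rangle)\|_2\le1$. It returns a product subspace $\hat S$ of dimensions $r$, possibly at random. Its loss is
$$\operatorname{err}(\hat S)=\big\|\eta(X)-\mathbb E[\eta(X)\mid\Pi_{\hat S}X]\big\|_2 .$$
Let $\operatorname{Risk}_k(\tau)$ be the infimum over machines of the supremum of $\{\mathbb E\operatorname{err}(\hat S)^2\}^{1/2}$ over $\eta\in\mathcal F(r)$ and over the errors.

A sample of size $n$ estimates each of these numbers with standard error at most $n^{-1/2}$. The model describes procedures that rely only on such accuracy guarantees. It does not restrict estimators that use the raw data in other ways.

**Theorem 5.** *Suppose that at least two $r_j$ exceed one, and that $r_j\le d_j$ for all $j$ with at least one strict inequality. For $0<\tau\le1/2$,*
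$$\operatorname{Risk}_k(\tau)\asymp\begin{cases}1,&1\le k<\underline k(r),\\[2pt] \{\log(1/\tau)\}^{-1/2},&\underline k(r)\le k<\overline k(r),\\[2pt] \tau^{2/(N+1)},&k\ge\overline k(r).\end{cases}$$
*The implied constants depend only on $r$.*

*Proof.* **Lower bounds.** Let $\eta_0:\mathbb R^N\to[-1,1]$ be 1-Lipschitz and satisfy
$$\big\|\mathbb E[\eta_0(Z)\mid\langle b,Z\rangle]\big\|_2\le\tau\quad\text{for all unit }b\in\mathcal R_k. \tag{9}$$
We claim that
$$\operatorname{Risk}_k(\tau)^2\ge\Big(1-\prod_j\frac{r_j}{d_j}\Big)\operatorname{Var}\eta_0(Z)\ge\frac{\operatorname{Var}\eta_0(Z)}{1+\max_jr_j}. \tag{10}$$

Draw independent uniformly distributed frames $U_j$. Put $U=U_1\otimes\dots\otimes U_K$ and $\eta(x)=\eta_0(U^Tx)$, viewing $x$ as a vector. By (2) and (9), $\Delta_k(\eta)\le\tau$. So zero is an admissible answer to every query. With these answers, $\hat S$ is independent of $U$.

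Identify $\eta_0^{[m]}$ isometrically with a symmetric tensor $V_m\in(\mathbb R^N)^{\otimes m}$. The degree-$m$ component of $\mathbb E[\eta\mid\Pi_{\hat S}X]$ then corresponds to $(\Pi_{\hat S}U)^{\otimes m}V_m$. For $m\ge1$,
$$\|(\Pi_{\hat S}U)^{\otimes m}V_m\|^2\le\big\langle V_m,\big(U^T\Pi_{\hat S}U\otimes I^{\otimes(m-1)}\big)V_m\big\rangle .$$
The mean of $U^T\Pi_{\hat S}U$ is $\prod_j(r_j/d_j)\,I$. Summing over $m\ge1$ and subtracting from $\operatorname{Var}\eta_0$ proves (10). It remains to choose $\eta_0$ in each regime.

*Case $k<\underline k$.* Take a nonzero homogeneous $P$ vanishing on $\mathcal R_k$ and a nonzero real $v\in C_c^\infty$. Put $\eta_0=c\,\gamma^{-1}P(\partial)v$, where $\gamma$ is the standard normal density. For small $c>0$, this function is 1-Lipschitz and bounded by one. The Fourier transform of $\eta_0\gamma$ is $cP(i\xi)\hat v(\xi)$. It vanishes on $\mathcal R_k$ but not identically. So the left side of (9) is zero and $\operatorname{Var}\eta_0>0$.

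*Case $\underline k\le k<\overline k$.* Choose a unit vector $a$ outside the closure of $\mathcal R_k$. By compactness, $|\langle a,b\rangle|\le\varrho<1$ for all unit $b\in\mathcal R_k$. For $\omega\ge1$, put $\eta_0(z)=\omega^{-1}\sin(\omega\langle a,z\rangle)$. Then
$$\mathbb E[\eta_0\mid\langle b,Z\rangle=s]=\omega^{-1}\sin(\omega\langle a,b\rangle s)\,e^{-\omega^2(1-\langle a,b\rangle^2)/2}.$$
So (9) holds with $\omega^2=2\log(1/\tau)/(1-\varrho^2)$, while $\operatorname{Var}\eta_0=(1-e^{-2\omega^2})/(2\omega^2)$.

*Case $k\ge\overline k$.* Put $\omega=\tau^{-2/(N+1)}$ and $\eta_0(z)=\omega^{-1}\operatorname{Re}e^{-(1-i\omega)\|z\|^2/2}$. Its gradient has norm at most $\sqrt{2/e}<1$. Integrating over the $N-1$ directions orthogonal to $b$ gives
$$\big|\mathbb E[\eta_0\mid\langle b,Z\rangle]\big|\le\omega^{-1}|2-i\omega|^{-(N-1)/2}\le\tau .$$
The quantity $\omega^2\operatorname{Var}\eta_0$ is positive and continuous in $\omega\ge1$. It tends to $\frac12\mathbb Ee^{-\|Z\|^2}$ by the Riemann–Lebesgue lemma, so it is bounded below.

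**Upper bounds.** The loss never exceeds one, which settles the first regime. Otherwise, let the machine pick any $\eta'\in\mathcal F(r)$ compatible with the answers and return its subspace $S'$. For $g=\eta-\eta'$ we have $\operatorname{err}(S')\le\|g\|_2$ and $\Delta_k(g)\le2\tau$. By (3) and symmetry, it suffices to bound $|\mathbb E[g_S\eta]|$. The function $g_S$ is 2-Lipschitz and bounded by 2.

*Case $\underline k\le k<\overline k$.* We have $\sum_mm\|g_S^{[m]}\|_2^2=\mathbb E\|\nabla g_S\|^2\le4$, and the corresponding sum for $\eta$ is at most one. Lemma 2 and the Cauchy–Schwarz inequality give, for every integer $m_0\ge1$,
$$|\mathbb E[g_S\eta]|\le2\tau\sum_{m<m_0}C_0^m+\frac2{m_0}.$$
Taking $m_0=\lceil\log(1/\tau)/(2\log C_0)\rceil$ yields $\|g\|_2^2\le C/\log(1/\tau)$.

*Case $k\ge\overline k$.* Put $\Gamma=g_S\gamma$. For a unit vector $b$, the map $t\mapsto\hat\Gamma(tb)$ is the Fourier transform of $\mathbb E[g_S\mid\langle b,Z\rangle=s]$ times the standard normal density. Plancherel's theorem gives
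$$\int|\hat\Gamma(tb)|^2dt\le C\tau^2$$
for unit $b\in\mathcal R_k$. By density and Fatou's lemma, this holds for all unit $b$.

Let $\|\cdot\|_{(s)}$ be the $L^2$ Sobolev norm of order $s$ on $\mathbb R^N$. Integrating over $b$ gives $\int|\hat\Gamma(\xi)|^2\|\xi\|^{1-N}d\xi\le C\tau^2$, and hence
$$\|\Gamma\|_{(-s_0)}\le C\tau,\qquad s_0=(N-1)/2 .$$
Take translates $\psi_\nu$, $\nu\in\mathbb Z^N$, of a compactly supported smooth function with $\sum_\nu\psi_\nu^2=1$. Uniformly in $\nu$,
$$\|\psi_\nu\Gamma\|_{(-s_0)}\le C\tau,\qquad\|\psi_\nu\Gamma\|_{(1)}\le Ce^{-\|\nu\|^2/4},\qquad\|\psi_\nu\eta\|_{(1)}\le C .$$
Let $\theta=4/(N+1)$. Then $-s_0\theta+(1-\theta)=-1$, and $\theta<1$ because $N\ge4$. Interpolation between Sobolev norms gives
$$|\mathbb E[g_S\eta]|\le\sum_\nu\|\psi_\nu\Gamma\|_{(-1)}\|\psi_\nu\eta\|_{(1)}\le C\tau^\theta\sum_\nu e^{-(1-\theta)\|\nu\|^2/4}\le C'\tau^{\theta}.$$
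Thus $\|g\|_2\le C\tau^{2/(N+1)}$. ∎

## 5 Examples

### 5.1 A hidden block in a simulation model

Let $X$ be $5\times5$, and let $Z$ be its submatrix in rows and columns $\{3,4\}$. Take $f$ from Theorem 2 with $k=1$ and $r=(2,2)$, and let $\vartheta$ be an independent uniform angle. Consider two variants of Model 1 of Lee (2023):
$$Y=e^{X_{11}}+X_{12}+\cos\vartheta+\epsilon,\qquad Y'=e^{X_{11}}+X_{12}+f(Z)+\epsilon .$$
Their structural dimensions are $(1,2)$ and $(3,4)$.

For each $b\in\mathcal R_1$, the variable $f(Z)$ has the law of $\cos\vartheta$ and is independent of $(\langle b,Z\rangle,X^\perp,\epsilon)$. By (2), the two models have the same PSMM objective for every slice. Their population minimizers and Hessians coincide as well. So no condition on the objective alone, including the Hessian condition discussed by Lee (2023, Section 6), can decide which of the two structural dimensions is correct.

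### 5.2 Tensor formats

Real $m\times m\times2$ tensors with $m\ge2$ have exactly the typical ranks $m$ and $m+1$ (ten Berge and Kiers, 1999). All three regimes of Theorem 5 therefore occur for structural dimension $(2,2,2)$.

| Rank of the normal tensor | Central subspace determined | Order of $\operatorname{Risk}_k(\tau)$ |
|---|---|---|
| $k=1$ | no, even for entire links | $1$ |
| $k=2$ | yes | $\{\log(1/\tau)\}^{-1/2}$ |
| $k\ge3$ | yes | $\tau^{2/9}$ |

In general, rank-one tensors form a set of dimension $1+\sum_j(r_j-1)$, so
$$\underline k(r)\ge\frac{\prod_jr_j}{1+\sum_j(r_j-1)} .$$
With two relevant directions in each of $K$ modes, a machine that is exhaustive over the class needs rank at least $2^K/(K+1)$. For $K=10$ this is at least 94.

## 6 Conclusion and discussion

For Gaussian predictors, principal support machines are unbiased at rank one. Their objective determines the central subspace in general only from the smallest typical rank of the central block on. Low-rank projections determine it with polynomial stability only from the largest typical rank on. Changing the loss moves neither threshold. Assuming an entire link does not lower the first threshold, although for matrices a polynomial link lowers it to one.

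Two questions remain. First, the link in Theorem 2 is bounded, but our construction gives no bound on its gradient at infinity. The Lipschitz examples in Theorem 5 are conditional means of a random label. We do not know whether a nonconstant globally Lipschitz function of a Gaussian matrix can itself be independent of all rank-one projections. Second, our upper bounds use the whole objective and ignore computation. It would be useful to have an efficient procedure that attains them at the threshold ranks.

## References

Bélisle, C., J.-C. Massé, and T. Ransford (1997). When is a probability measure determined by infinitely many projections? *Annals of Probability* 25, 767–786.

Cuesta-Albertos, J. A., R. Fraiman, and T. Ransford (2007). A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability* 20, 201–209.

Davison, M. E. (1983). The ill-conditioned nature of the limited angle tomography problem. *SIAM Journal on Applied Mathematics* 43, 428–448.

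Ding, S. and R. D. Cook (2015). Tensor sliced inverse regression. *Journal of Multivariate Analysis* 133, 216–231.

Gutmann, S., J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp (1991). Existence of probability measures with given marginals. *Annals of Probability* 19, 1781–1797.

Hamedani, G. G. and M. N. Tata (1975). On the determination of the bivariate normal distribution from distributions of linear combinations of the variables. *American Mathematical Monthly* 82, 913–915.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45, 983–1006.

Lee, C. (2023). Sufficient dimension reduction for feature matrices. arXiv:2303.04286.

Li, B., A. Artemiou, and L. Li (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. *Annals of Statistics* 39, 3182–3210.

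Li, B., M. K. Kim, and N. Altman (2010). On dimension folding of matrix- or array-valued statistical objects. *Annals of Statistics* 38, 1094–1121.

Lin, D., B. Li, and L. Xue (2025). Structure-preserving nonlinear sufficient dimension reduction for tensors. arXiv:2512.20057.

Lin, V. Ya. and A. Pinkus (1993). Fundamentality of ridge functions. *Journal of Approximation Theory* 75, 295–311.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60, 383–396.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

*Sharp stability for restricted Cramér–Wold projections* (2026). arXiv:2612.32456.

ten Berge, J. M. F. and H. A. L. Kiers (1999). Simplicity of core arrays in three-way principal component analysis and the typical rank of $p\times q\times2$ arrays. *Linear Algebra and its Applications* 294, 169–179.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society* 36, 63–89.
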